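# How Much of a SHAP Value Is Quantum? Exact Thresholds for Adaptive Clifford Circuits and for Noisy Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SHAP value of a parametrized quantum circuit (PQC) combines exponentially many predictions. We show that a machine too weak to make these predictions can still recover a definite part of the value, and we determine that part. We assume that each feature enters through one rotation and that base values are drawn independently. SHAP then integrates along straight segments in the unit disc, while a weaker machine reproduces a convex region of the disc. The best worst-case error is set by the portion of the segments outside this region.

We prove this for two machines. The first is a classical computer, applied to PQCs with Clifford fixed gates, mid-circuit measurements and feed-forward. Any constant improvement on the threshold is BQP-hard. For uniform base values and worst-case inputs, the threshold is $1-1/\sqrt2$ for one feature, and asymptotically half of the largest possible $\ell_1$ norm for the whole explanation. The second machine is a black-box device whose only noise is independent errors, of known strength, in the rotation angles. Above its threshold the number of runs does not depend on the size of the circuit. Below it the number is exponential in the number of features. For Integrated Gradients, neither machine can efficiently improve on the answer zero by a constant in the worst case, assuming $\mathrm{BPP}\ne\mathrm{BQP}$ for the first.

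## I. Introduction

Steinmüller, Schulz, Graf and Herr [1] applied two standard explainers, SHAP [2] and Integrated Gradients (IG) [3], to PQCs. Their qSHAP algorithm reconstructs the Fourier series of the circuit, at a cost exponential in the number of features. They mention stabilizer simulation and anticipate that other simulation methods will lead to new explainers. They also report that IG suffers more than SHAP on noisy hardware.

Both remarks suggest one question: *does explaining a quantum model require the machine that is needed to run it?* We ask how accurately the explanation of an ideal circuit can be obtained from a classical computer or from a noisy device. For SHAP, each case has an exact threshold that can be read off a picture in the plane.

**Definition 1 (PQC).** A PQC with $n$ features acts on qubits prepared in $|0\rangle$. Feature $j$ controls exactly one rotation $\exp(-i\varphi_jP_j/2)$, where $P_j$ is a single-qubit Pauli operator. The other operations are fixed one- and two-qubit gates and computational-basis measurements. A Boolean circuit turns the outcomes into an output $\pm1$, whose expectation is the model $f(\varphi)$.

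The PQC is *static* if all measurements come at the end. It is *adaptive* if fixed gates may be switched on or off by Boolean circuits applied to earlier outcomes. It is a *Clifford PQC* if all fixed gates are Clifford gates. Its size includes the Boolean circuits.

**Remark 2.** The circuits of [1] consist of rotations and CNOT gates. They are static Clifford PQCs when every rotation angle counts as a feature, as in the opening definition of that paper. At the angle $\pi/4$ such circuits are universal, so their predictions are BQP-hard to estimate within any fixed error below $1$.

We call an error level *BQP-hard* if every language in BQP can be decided in classical polynomial time from one estimate with that error. An efficient classical estimator would then give $\mathrm{BPP}=\mathrm{BQP}$. Estimators must succeed with probability $2/3$.

## II. Literature Review

After [1], Heese et al. [4] assigned Shapley values to the gates of a circuit. Gil-Fuster et al. [5] examined which classical explainers carry over to PQCs and proposed two new ones. Burge, Barbeau and Garcia-Alfaro [6] obtained a near-quadratic quantum speedup for estimating a Shapley value. For classical models, the complexity of exact SHAP values is studied in [7].

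SHAP values add up to a difference of predictions, so error of order $1/n$ is at least as hard as prediction. This argument says nothing about constant error. We know of no earlier result that locates the classically attainable error for SHAP or IG on PQCs.

Our starting point is Owen's integral formula for the Shapley value [8]. A sufficiently dephased rotation is a mixture of Clifford gates [9], and Clifford circuits can be simulated efficiently [10]. Such mixtures were used for averages over PQC angles in [11]. In the other direction we use magic state distillation [12] in the tight form due to Reichardt [13]. Van Dam and Howard [14] combined these ideas into tight noise thresholds for universality. We use them to obtain a threshold on the approximation error of an explanation of a noiseless circuit.

Recovering ideal predictions from noisy hardware has exponential cost in general [15]. Guimarães et al. [16] let hardware noise supply the dissipation in an open-system simulation. In the same spirit, we let it supply part of the randomness of a coalition. Our result on random inputs combines Richardson extrapolation [17] with a mean-square Fourier argument of the kind used in [18].

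## III. Review of the Explainability Methods

We write $x$ for the input, $b$ for the base value and $e$ for the feature being explained.

### A. Integrated Gradients

IG averages a partial derivative along the line from $b$ to $x$:

$$\mathrm{IG}(e)=(x_e-b_e)\int_0^1\partial_ef\big(b+t(x-b)\big)\,dt .$$

### B. SHAP

Let $g_S$ agree with $x$ on $S$ and with $b$ elsewhere. Then

$$\mathrm{Sh}(e)=\sum_{S\subseteq[n]\setminus\{e\}}\frac{|S|!\,(n-1-|S|)!}{n!}\;\mathbb E_b\big[f(g_{S\cup\{e\}})-f(g_S)\big].\tag{1}$$

The coordinates of $b$ are independent, and their law is the *background*. A deterministic $b$ gives Baseline SHAP (BS). We put

$$\beta_j=\mathbb E\,e^{ib_j},\qquad v_j=e^{ix_j}-\beta_j,\qquad z_j(t)=\beta_j+tv_j .$$

The *uniform background* draws each $b_j$ uniformly from $[0,2\pi)$, so $\beta_j=0$.

### C. Comparison in the Unit Disc

Let $\Pi_\pm$ be the eigenprojectors of the Pauli operator of a rotation. For $|z|\le1$ define

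$$\mathcal R_z(\varrho)=\Pi_+\varrho\Pi_++\Pi_-\varrho\Pi_-+\bar z\,\Pi_+\varrho\Pi_-+z\,\Pi_-\varrho\Pi_+ .$$

For $z=e^{i\varphi}$ this is the rotation by $\varphi$. It is real-affine in $z$, so a random angle with $\mathbb E e^{i\varphi}=z$ produces the channel $\mathcal R_z$.

Let $F(z_1,\dots,z_n)$ be the mean output when the rotations are replaced by these channels. Then $F$ is affine in each $z_j$, it satisfies $|F|\le1$, and $F(e^{i\varphi_1},\dots,e^{i\varphi_n})=f(\varphi)$.

**Lemma 3.** Let $h_e(t)$ be the derivative of $F$ with respect to $z_e$ along $v_e$, taken at $z(t)$. Then

$$\mathrm{Sh}(e)=\int_0^1h_e(t)\,dt,\qquad |h_e(t)|\le|v_e|,\qquad |\mathrm{IG}(e)|\le|x_e-b_e| .$$

*Proof.* The weight in (1) equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}dt$. Given $t$, each feature $j\ne e$ therefore joins $S$ independently with probability $t$, and its average gate is $\mathcal R_{z_j(t)}$. Moving $z_e$ from $\beta_e$ to $e^{ix_e}$ then changes $F$ by $h_e(t)$. An affine function bounded by $1$ on the unit disc has slope at most $1$, which gives both inequalities. ∎

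Thus IG travels along the unit circle, where the gates are unitary. SHAP passes through the interior, where they are noisy.

## IV. Explaining PQCs on Weaker Machines

### A. Mathematical Results

**Definition 4 (Two Machines).** The *classical machine* is a randomized computer that receives the description of a Clifford PQC. Its region is the square

$$\Diamond=\operatorname{conv}\{\pm1,\pm i\}=\{z:|\operatorname{Re}z|+|\operatorname{Im}z|\le1\}.$$

The *noisy machine* runs an unknown PQC with arbitrary fixed gates. The explainer chooses the angles, possibly using earlier results, and sees the output $\pm1$. In every run each angle receives an independent error $\epsilon$ with known $\mathbb Ee^{i\epsilon}=\lambda\in(0,1)$. All other operations are exact. Its region is the disc $D_\lambda=\{|z|\le\lambda\}$.

**Definition 5 (Threshold).** The *type* of feature $j$ is the pair $(x_j,\beta_j)$. An *encoding* is a fixed finite set $\mathcal E$ of allowed types, for example the grey levels of an image together with their background. For a region $K$ let

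$$Q_K=\{t\in[0,1]:(1-t)\beta+te^{ix}\notin K\text{ for some }(x,\beta)\in\mathcal E\},\qquad \tau_K=|v_e|\,|Q_K| .$$

Here $|Q_K|$ is Lebesgue measure, and the type of $e$ is fixed. If there is only one type, $\tau_K$ is the length of the part of its segment that lies outside $K$.

Real constants are assumed computable in polynomial time. We suppress rounding errors, which are harmless because $F$ is 1-Lipschitz in each variable.

**Theorem 6 (Classical Threshold).** Fix an encoding and consider adaptive Clifford PQCs.

1. $\mathrm{Sh}(e)$ can be estimated classically within $\tau_\Diamond+\eta$, in time polynomial in the size and in $1/\eta$.
2. For every fixed $\eta\in(0,\tau_\Diamond)$, error $\tau_\Diamond-\eta$ is BQP-hard.

**Theorem 7 (Noise Threshold).** Fix an encoding and $\lambda\in(0,1)$.

1. For every PQC, $\lceil12/(\lambda\eta)^2\rceil$ runs of the noisy machine estimate the ideal value $\mathrm{Sh}(e)$ within $\tau_{D_\lambda}+\eta$.
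2. For every fixed $\eta\in(0,\tau_{D_\lambda})$, error $\tau_{D_\lambda}-\eta$ requires $e^{\Omega(n)}$ runs in the worst case, even for static PQCs.

An ideal quantum computer reaches any error $\eta$ in $O(\eta^{-2})$ runs. The thresholds therefore measure what is lost by using the weaker machine.

When attribution is spread over many features, the error of the whole heat map $\mathrm{Sh}=(\mathrm{Sh}(1),\dots,\mathrm{Sh}(n))$ is more informative. It also has an exact threshold.

**Theorem 8 (Heat Maps).** Use the uniform background, put $H(\rho)=\sqrt{2/\pi}\,\arccos\rho$, fix a small $\eta>0$ and let $n$ be large.

1. The supremum of $\|\mathrm{Sh}\|_1$ over PQCs and inputs is $(H(0)+o(1))\sqrt n$.
2. For adaptive Clifford PQCs, $\ell_1$ error $(H(1/\sqrt2)+\eta)\sqrt n$ is attainable in classical polynomial time at every input. Error $(H(1/\sqrt2)-\eta)\sqrt n$ is BQP-hard, already for inputs in $\{0,\pi/4\}^n$.
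3. On the noisy machine with fixed $\lambda$, $\ell_1$ error $(H(\lambda)+\eta)\sqrt n$ takes polynomially many runs. Error $(H(\lambda)-\eta)\sqrt n$ takes $e^{\Omega(n)}$ runs in the worst case.

Since $H(1/\sqrt2)=H(0)/2$, the classical threshold in part 2 is half the worst-case error of a blank heat map.

IG has no such saving. By Lemma 3, the answer zero has error at most $|x_e-b_e|$, and this is essentially optimal.

**Theorem 9 (Integrated Gradients).** Let all features have the same base angle $b$ and the same input angle $x\ne b$.

1. For every fixed $\eta\in(0,|x-b|)$, estimating $\mathrm{IG}(e)$ within $|x-b|-\eta$ is BQP-hard for static Clifford PQCs with one measured qubit. For $b=0$ and $x=\pi$, this holds even for models that vanish on all of $\{0,\pi\}^n$.
2. For fixed $\lambda$ and even $n$, any error below $|x-b|$ requires $\Omega(\lambda^{-2n})$ runs of the noisy machine in the worst case.

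The hardness in Theorem 6 uses feed-forward. Without it we prove the following.

**Proposition 10 (Static Circuits).** Consider static Clifford PQCs with $v_e\ne0$.

1. Suppose some type has an endpoint, $e^{ix}$ or $\beta$, that lies on the unit circle and is not in $\{\pm1,\pm i\}$. Then some constant error $c>0$ for $\mathrm{Sh}(e)$ is BQP-hard.
2. For every $\eta\in(0,1)$ there is $x_0>0$ such that, for BS with $b=0$ and a single input angle $x\in(0,x_0]$, error $(1-\eta)\tau_\Diamond$ is BQP-hard.

This gives a dichotomy for BS on static Clifford PQCs. If all angles of the encoding are multiples of $\pi/2$, every inverse-polynomial error is classically attainable. Otherwise some constant error is BQP-hard.

The thresholds concern worst-case inputs. At uniformly random inputs, both machines reach any constant error.

**Proposition 11 (Random Inputs).** Use the uniform background and draw $x$ uniformly from $[0,2\pi)^n$. For every $k\ge1$ and every adaptive Clifford PQC, a classical algorithm running in time $2^{O(k)}\operatorname{poly}(\text{size})$ returns $\widehat{\mathrm{Sh}}$ with

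$$\mathbb E\,\|\widehat{\mathrm{Sh}}-\mathrm{Sh}\|_2^2\le\frac2k,\qquad \mathbb E\,|\widehat{\mathrm{Sh}}(e)-\mathrm{Sh}(e)|^2\le\frac2{k^2}\quad\text{for each }e.$$

For fixed $\lambda$, the noisy machine achieves the same for every PQC in $2^{O(k)}n^2$ runs.

The upper bounds of Theorems 6 and 7 are proved next. All other proofs are in the appendices.

### B. Algorithmic Description and Runtime

A *setting* is a value of $z$ that the machine realizes directly. For the classical machine the settings are $\pm1$ and $\pm i$. They make every rotation a Clifford gate, so one run can be sampled in polynomial time, with or without feed-forward [10]. For the noisy machine the settings are the points $\lambda e^{i\varphi}$.

In both cases each point of the region $K$ is a mixture of settings. Put $N=|\operatorname{Re}v_e|+|\operatorname{Im}v_e|\le2\sqrt2$ for the square and $N=|v_e|/\lambda\le2/\lambda$ for the disc. We may assume $v_e\neq0$, and then $v_e/N\in K$.

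**Algorithm 1.** Repeat the following $T$ times and return the mean of the records.

1. Draw $t$ uniformly from $[0,1]$. If $t\in Q_K$, record $0$ and end the round.
2. For each $j\ne e$, independently draw a setting with mean $z_j(t)$.
3. Draw a setting $u$ with mean $v_e/N$ and a uniform sign $s$. Give feature $e$ the setting $su$.
4. Run the machine once and record $Ns$ times the output.

Averaging over $s$ leaves $N(F|_{z_e=u}-F|_{z_e=-u})/2$, which is linear in $u$. For $t\notin Q_K$ the record therefore has mean $h_e(t)$. By Lemma 3 the bias is

$$\Big|\int_{Q_K}h_e(t)\,dt\Big|\le\tau_K .$$

Records are bounded by $N$. By Chebyshev's inequality, $T=\lceil3N^2/\eta^2\rceil$ rounds keep the sampling error within $\eta$ with probability $2/3$. This proves part 1 of Theorems 6 and 7.

Unlike qSHAP, the algorithm never forms the Fourier series, and its cost is polynomial in the number of features.

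### C. Open Issues and Further Directions

We have not determined the classical threshold for static Clifford PQCs in general. It is at most $\tau_\Diamond$, and Proposition 10 gives lower bounds. Our proof of equality discards failed distillation attempts during the computation, which a static circuit cannot do. We also leave repeated uploading of a feature untreated.

The restrictions on the fixed gates cannot be dropped. A frozen non-Clifford angle is a type whose segment is a single point outside $\Diamond$, so $|Q_\Diamond|=1$. A noisy rotation with $x_j=b_j$ likewise gives $|Q_{D_\lambda}|=1$. Theorems 6 and 7 then show that the saving disappears in the worst case.

## V. Examples

The table lists $|Q_K|$ for encodings with one type. This is the optimal error for one SHAP value as a fraction of the trivial bound $|v_e|$.

| Background | Input angle | Classical machine | Noisy machine, $\lambda=0.99$ |
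|---|---|---|---|
| uniform | $\pi/4$ | $1-1/\sqrt2\approx0.293$ | $0.010$ |
| $b=0$ | $\pi/4$ | $1$ | $0.070$ |
| $b=0$ | $\pi/2$ | $0$ | $0.020$ |
| $b=0$ | $3\pi/4$ | $3-2\sqrt2\approx0.172$ | $0.012$ |
| $b=0$ | $\pi$ | $0$ | $0.010$ |

### A. Uniform Background

The segment is a radius, so

$$|Q_\Diamond|=1-\frac1{|\cos x|+|\sin x|}\le1-\frac1{\sqrt2},\qquad |Q_{D_\lambda}|=1-\lambda .$$

For example, take $\lambda=0.99$ and $n=10^4$. The noise can damp a prediction by a factor of about $e^{-100}$. Yet about $1.2\times10^5$ runs recover any chosen SHAP value of the ideal circuit within $0.02$.

### B. Zero Base Value

For $0<x<\pi/2$ the chord leaves the square immediately, and $|Q_\Diamond|=1$. For $\pi/2\le x\le\pi$ it stays inside up to $t=2/(1-\cos x+\sin x)$. For the disc, $|z(t)|^2=1-4t(1-t)\sin^2(x/2)$ gives

$$|Q_{D_\lambda}|=1-\sqrt{\max\Big\{0,\;1-\frac{1-\lambda^2}{\sin^2(x/2)}\Big\}} .$$

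The two explainers differ most for black-and-white images encoded by the angles $0$ and $\pi$. On Clifford PQCs, predictions and BS values are then classically easy, while IG is BQP-hard at every fixed error below the trivial bound.

## VI. Conclusion

Averaging over coalitions dephases the feature gates of a PQC. A stabilizer simulator or a device with noisy rotations can reproduce enough of this dephasing to compute part of each SHAP value. For adaptive Clifford PQCs, and for black-box access with angle noise, the remaining part cannot be recovered efficiently in the worst case (assuming $\mathrm{BPP}\ne\mathrm{BQP}$ in the first setting). IG involves no such averaging. Although it is usually regarded as the cheaper explainer, it is the one that gains nothing from these two machines.

## References

[1] P. Steinmüller, T. Schulz, F. Graf, D. Herr, *eXplainable AI for Quantum Machine Learning*, arXiv:2211.01441.

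[2] S. Lundberg, S.-I. Lee, *A unified approach to interpreting model predictions*, NeurIPS (2017).

[3] M. Sundararajan, A. Taly, Q. Yan, *Axiomatic attribution for deep networks*, ICML (2017).

[4] R. Heese et al., *Explaining quantum circuits with Shapley values*, arXiv:2301.09138.

[5] E. Gil-Fuster et al., *Opportunities and limitations of explaining quantum machine learning*, arXiv:2412.14753.

[6] I. Burge, M. Barbeau, J. Garcia-Alfaro, *A Shapley value estimation speedup for efficient explainable quantum AI*, arXiv:2412.14639.

[7] G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu, *On the tractability of SHAP explanations*, J. Artif. Intell. Res. 74 (2022).

[8] G. Owen, *Multilinear extensions of games*, Management Science 18 (1972).

[9] S. Virmani, S. Huelga, M. Plenio, Phys. Rev. A 71, 042328 (2005).

[10] S. Aaronson, D. Gottesman, Phys. Rev. A 70, 052328 (2004).

[11] V. Heyraud et al., PRX Quantum 4, 040335 (2023).

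[12] S. Bravyi, A. Kitaev, Phys. Rev. A 71, 022316 (2005).

[13] B. Reichardt, Quantum Inf. Process. 4, 251 (2005), quant-ph/0411036.

[14] W. van Dam, M. Howard, Phys. Rev. Lett. 103, 170504 (2009).

[15] R. Takagi, S. Endo, S. Minagawa, M. Gu, npj Quantum Inf. 8, 114 (2022).

[16] J. Guimarães et al., *Noise-assisted digital quantum simulation of open systems*, arXiv:2302.14592.

[17] K. Temme, S. Bravyi, J. Gambetta, Phys. Rev. Lett. 119, 180509 (2017).

[18] E. Fontana et al., *Classical simulations of noisy variational quantum circuits*, arXiv:2306.05400.

[19] A. Paetznick, K. Svore, Quantum Inf. Comput. 14, 1277 (2014).

[20] Y. Shi, Quantum Inf. Comput. 3, 84 (2003); D. Aharonov, quant-ph/0301040.

[21] D. Aharonov, M. Ben-Or, SIAM J. Comput. 38, 1207 (2008).

## Appendix A: Proof of Theorem 6, Part 2

A *probe* is a qubit prepared in $|+\rangle$ and rotated about the $Z$ axis by one feature. Under $\mathcal R_z$ its Bloch vector is $(\operatorname{Re}z,\operatorname{Im}z,0)$. Measuring it along a unit complex number $u$ gives a sign with mean $\operatorname{Re}(\bar uz)$.

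In the reductions, $\chi=\pm1$ is the answer to the given instance of a BQP language. The numbers $\delta$ and $\xi$ are small constants, and the constants in $O(\xi)$ are absolute. By Lemma 3 we may analyse a circuit at fixed $t$, with independent channels $\mathcal R_{z_j(t)}$. The circuit is not told $t$, so it has to find out for itself whether its probes are usable.

**Sources.** A *source* is a type together with two signs $\sigma_1,\sigma_2$. To make one copy, take a probe of that type and apply the Pauli gate that multiplies its first two Bloch coordinates by $\sigma_1$ and $\sigma_2$. Then apply the Clifford gate $(X+Y)/\sqrt2$ with probability $1/2$. The copy has Bloch vector $(r,r,0)$, where

$$r=\tfrac12\big(\sigma_1\operatorname{Re}z(t)+\sigma_2\operatorname{Im}z(t)\big)\le r_*:=1/\sqrt2 .$$

We have $t\in Q_\Diamond$ exactly when some source has $r>1/2$. Let $Q^\delta$ be the set of $t$ at which some source has $r\ge1/2+3\delta$. These sets increase to $Q_\Diamond$ as $\delta\to0$.

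**Distillation.** We use the following result of Reichardt [13], based on the Steane code. A Clifford circuit with measurements takes seven independent copies of $(r,r,0)$ and succeeds with probability $(1+14r^4)/64$. On success it returns $(r',r',0)$ with

$$r'=\frac{r^3(7+8r^4)}{1+14r^4}.$$

For $1/2+\delta\le r\le r_*$ this gives

$$r'-r=\frac{r(1-r^2)(4r^2-1)(1-2r^2)}{1+14r^4}\ \ge\ \frac\delta2\,(r_*-r),$$

where we used $1-2r^2=2(r_*-r)(r_*+r)$. After $L=O(\delta^{-1}\log(M/\xi))$ levels, each output is therefore within trace distance $\xi/M$ of the pure state $(r_*,r_*,0)$, uniformly in the initial $r$.

To obtain $M'$ outputs at one level, make $128M'$ attempts and collect the successes with classically controlled swaps. The expected number of successes is at least $2M'$, so there are too few with probability at most $e^{-M'/4}$. Given the pattern of successes, the outputs are independent copies.

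Hence $896^LM$ initial copies yield $M$ final states, except with probability $2e^{-M/4}$. This is at most $\xi$ once $M$ exceeds a constant. The number of copies is polynomial in $M$. Each final state implements one $T$ gate by adaptive Clifford operations [12].

**The circuit.** Feature $e$ acts on a probe of its own. The circuit proceeds as follows.

1. For each of the $4|\mathcal E|$ sources, measure $X$ on a constant number of copies. Choose this number so that all empirical means are within $\delta$ of their values $r$, except with probability $\xi$.
2. If no empirical mean reaches $1/2+2\delta$, set $A=0$ and output a fair coin. Otherwise select the first source whose mean does.
3. Distil fresh copies of that source. Use them to run a Clifford+$T$ circuit that decides the instance with error $\xi$, and call its answer $A=\pm1$.
4. With a constant number of further $T$ gates, measure the probe of $e$ along $u=v_e/|v_e|$ to accuracy $\xi$. Output $A$ times the result.

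This is an adaptive Clifford PQC that can be constructed in polynomial time.

**Analysis.** Let $p(t)$ be the probability that a source is selected. Then $p(t)\ge1-\xi$ on $Q^\delta$. For every $t$, a source with $r<1/2+\delta$ is selected with probability at most $\xi$. Any other selection makes steps 3 and 4 correct up to $O(\xi)$. Therefore

$$\chi\,\mathbb E_tA=p(t)+O(\xi)\ \ge\ \mathbf 1_{Q^\delta}(t)-O(\xi).\tag{2}$$

Likewise, with the other features at $z_j(t)$,

$$F=\chi\,p(t)\operatorname{Re}(\bar uz_e)+O(\xi)\qquad\text{for all }|z_e|\le1 .$$

Comparing $z_e=u$ with $z_e=-u$ gives $\chi h_e(t)=|v_e|p(t)+O(\xi)$. Thus

$$\chi\,\mathrm{Sh}(e)\ge|v_e||Q^\delta|-O(\xi)>\tau_\Diamond-\eta$$

for small enough $\delta$ and $\xi$. Every estimate with error at most $\tau_\Diamond-\eta$ has sign $\chi$. ∎

## Appendix B: Proof of Theorem 7, Part 2

For a finite set $U$ of unit complex numbers, let $Q^\delta$ now be the set of $t$ such that $\operatorname{Re}(\bar uz(t))\ge\lambda+2\delta$ for some type and some $u\in U$. As $U$ grows to a dense set and $\delta\to0$, these sets increase to $Q_{D_\lambda}$. Fix $U$ and $\delta$ with $|v_e||Q^\delta|>\tau_{D_\lambda}-\eta/2$.

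For each type and each $u\in U$, measure a block of $m=\lfloor(n-1)/(|\mathcal E||U|)\rfloor$ probes of that type along $u$. Leftover features act on unused qubits. Raise a flag if some block has empirical mean above $\lambda+\delta$.

We define two static PQCs, indexed by $\chi=\pm1$. If the flag is raised, put $A=\chi$ and output $A$ times the result of measuring the probe of $e$ along $v_e/|v_e|$. Otherwise put $A=0$ and output a fair coin.

By Hoeffding's inequality, for $t\in Q^\delta$ the ideal circuit raises the flag with probability at least $1-e^{-m\delta^2/2}$. So the inequality in (2) holds for large $n$, and

$$\chi\,\mathrm{Sh}(e)\ge|v_e||Q^\delta|\big(1-e^{-m\delta^2/2}\big)>\tau_{D_\lambda}-\eta .$$

A successful explainer thus identifies $\chi$.

On the noisy machine, the probe outcomes are independent with means at most $\lambda$, whatever angles are chosen. Each run raises the flag with probability at most $q=|\mathcal E||U|e^{-m\delta^2/2}$. Couple the experiments for the two circuits so that they agree until a flag is raised. After $T$ runs their transcripts have total variation distance at most $Tq$. Identifying $\chi$ with probability $2/3$ requires $Tq\ge1/3$, so $T=e^{\Omega(n)}$. ∎

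## Appendix C: Proof of Theorem 8

Here $z_j(t)=te^{ix_j}$. The function $g(y)=F(y_1e^{ix_1},\dots,y_ne^{ix_n})$ is multilinear and bounded by $1$ on $[-1,1]^n$. If $Y_1,\dots,Y_n$ are independent signs with mean $t<1$, then

$$h_j(t)=\partial_jg(t,\dots,t)=\frac{\mathbb E[g(Y)(Y_j-t)]}{1-t^2}.\tag{3}$$

For $\sigma\in\{\pm1\}^n$ put

$$\kappa_n(t,\sigma)=\frac{\mathbb E\big|\sum_j\sigma_j(Y_j-t)\big|}{\sqrt{n(1-t^2)}}\le1 .$$

For fixed $t$, Lyapunov's central limit theorem applies along every sequence of sign vectors, and the normalized sums have second moment $1$. Hence $\kappa_n(t,\sigma)\to\sqrt{2/\pi}$ uniformly in $\sigma$.

**Upper bounds.** Take $\sigma_j$ to be the sign of $h_j(t)$ in (3). Dominated convergence gives, uniformly over circuits and inputs,

$$\int_\rho^1\sum_j|h_j(t)|\,dt\le\sqrt n\int_\rho^1\frac{\max_\sigma\kappa_n(t,\sigma)}{\sqrt{1-t^2}}\,dt=(H(\rho)+o(1))\sqrt n .\tag{4}$$

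The case $\rho=0$ bounds $\|\mathrm{Sh}\|_1$.

Take $\rho=1/\sqrt2$ for the square and $\rho=\lambda$ for the disc. All $z_j(t)$ with $t\le\rho$ lie in the region. Run Algorithm 1 for each feature with $(\rho,1]$ in place of $Q_K$. The $\ell_1$ bias is bounded by (4). The expected $\ell_1$ sampling error is $O(n/\sqrt T)$, so $T=O(n/\eta^2)$ suffices by Markov's inequality.

**Lower bounds.** Use $m$ features to produce the variable $A$ of Appendix A or B. In the first case use the encoding $\{(0,0),(\pi/4,0)\}$, and in the second use $\{(0,0)\}$. In either case $Q_K=(\rho,1]$.

Add an even number $n'$ of probes of type $(0,0)$ and measure $X$ on them, with outcomes $Y_j$. Fix signs $\sigma_j$ for these probes with sum zero. Output $A\operatorname{sgn}\sum_j\sigma_jY_j$, replacing zero by a fair coin.

The variable $A$ is independent of the added probes, and $\sum_j\sigma_jY_j=\sum_j\sigma_j(Y_j-t)$. Equations (2) and (3) therefore give

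$$\chi\sum_j\sigma_j\mathrm{Sh}(j)=\sqrt{n'}\int_0^1\chi\,\mathbb E_tA\;\frac{\kappa_{n'}(t,\sigma)}{\sqrt{1-t^2}}\,dt\ \ge\ \sqrt{n'}\Big(\sqrt{\tfrac2\pi}\int_{Q^\delta}\frac{dt}{\sqrt{1-t^2}}-O(\xi)-o(1)\Big).$$

Choose $n'$ so that $m$ is about $\xi n$. When $Q^\delta$ nearly fills $(\rho,1]$ and $\xi$ is small, the right side exceeds $(H(\rho)-\eta)\sqrt n$ for large $n$. Any estimate with that $\ell_1$ error reveals $\chi$ as the sign of $\sum_j\sigma_j\widehat{\mathrm{Sh}}(j)$.

In the first case this decides the BQP instance. In the second it requires $e^{\Omega(m)}=e^{\Omega(n)}$ runs, by the coupling of Appendix B. Finally, the same circuit with $A\equiv1$ attains the bound in part 1. ∎

## Appendix D: Proof of Theorem 9

Along the IG path all rotations share one angle, which the circuit does not know. The following lemma is a measurement-free form of the repeat-until-success idea [19].

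**Lemma 12.** For every $k$ there is a unitary circuit of Clifford gates and $8k$ rotations with the following property. If all rotations have angle $\theta$, it implements the Toffoli gate within operator-norm error $2|\cos2\theta|^k$, with ancillas starting and ending in $|0\rangle$.

*Proof.* Call the control qubits $1$ and $2$. For an ancilla $a$, the gate

$$W_a=\exp\!\big(-\tfrac{i\theta}2(1-Z_1)(1-Z_2)X_a\big)$$

is a product of four commuting Pauli rotations. Each is a Clifford conjugate of a single-qubit rotation by $\theta$. The gate is the identity unless both controls are $1$, and then it is $\exp(-2i\theta X_a)$.

Let $V$ consist of $k$ rounds. Each round applies $W_a$ with a fresh ancilla $a$, followed by CNOT gates from $a$ to qubit $2$ and to a common flag qubit.

If the controls are not both $1$, nothing happens. If they are, the first ancilla to flip sets the flag and clears qubit $2$, which disables all later rounds. The component in which the flag is still $0$ has norm $|\cos2\theta|^k$.

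Apply $V$, then a CNOT from the flag to the target, then $V^\dagger$. Only that component is treated incorrectly, which gives the bound. The rotations by $-\theta$ in $V^\dagger$ are Clifford conjugates of rotations by $\theta$. ∎

**Part 1.** Toffoli and Hadamard gates suffice for BQP [20]. Take such a circuit with $M$ Toffoli gates and error $\xi$. Choose $\delta$ so that $\theta=b+t(x-b)$ satisfies $|\cos2\theta|\le1-\delta$ outside a set of $t$ of measure $\xi$.

Replace every Toffoli gate by the circuit of Lemma 12 with $k=O(\delta^{-1}\log(M/\xi))$, using a new feature for each rotation. Let $a(\varphi)$ be the mean of the answer qubit. On the IG path, $a=\chi+O(\xi)$ outside the exceptional set, and $|a|\le1$ everywhere.

Rotate one more $|+\rangle$ qubit about $Z$ by $\varphi_e$ and by $-\varphi_{e'}$, where $e$ and $e'$ are two further features. A Clifford circuit maps the product of its $Y$ observable and the answer onto a single qubit. The model is

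$$f(\varphi)=a(\varphi)\sin(\varphi_e-\varphi_{e'}).$$

On the path $\varphi_e=\varphi_{e'}$, so $\partial_ef=a$ and $\mathrm{IG}(e)=(x-b)(\chi+O(\xi))$. For small $\xi$, an estimate within $|x-b|-\eta$ determines $\chi$. The sine vanishes on $\{0,\pi\}^n$.

**Part 2.** A single qubit realizes $f=\chi\sin(\varphi_1-\varphi_2+\dots+\varphi_{n-1}-\varphi_n)$, for which $\mathrm{IG}(1)=\chi(x-b)$. On the noisy machine the mean output is $\lambda^nf$. One run therefore has relative entropy $O(\lambda^{2n})$ between the two values of $\chi$. The chain rule and Pinsker's inequality give the bound. ∎

## Appendix E: Proof of Proposition 10

We use the threshold theorem of Aharonov and Ben-Or for independent general noise [21], in the following form. There is $\epsilon_0>0$ such that, for every fixed $\xi$, a BQP computation can be compiled in polynomial time into Clifford and Toffoli gates with fresh ancillas, final measurements and classical decoding. The answer is correct with probability at least $1-\xi$ whenever each gate is replaced by a channel within diamond distance $\epsilon_0$ of it.

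Replace each Toffoli gate by the circuit of Lemma 12, with its own ancillas. By the definition of $\mathcal R_z$, we have $\|\mathcal R_z-\mathcal R_w\|_\diamond\le2|z-w|$. If the rotations are replaced by $\mathcal R_z$, each Toffoli gate thus has diamond error at most

$$4|\cos2\theta|^k+16k\,|z-e^{i\theta}|\qquad\text{for every }\theta.\tag{5}$$

**Part 1.** Let $e^{i\theta}$ be the given endpoint, so $|\cos2\theta|<1$, and use features of its type for all these rotations. Choose $k$ and then $\delta$ so that (5) is below $\epsilon_0$ whenever $|z(t)-e^{i\theta}|\le3\delta$.

Measure $X$ and $Y$ on separate probes of this type to estimate $z(t)$ within $\delta$, except with probability $\xi$. Raise a flag if the estimate is within $2\delta$ of $e^{i\theta}$. Measure the probe of $e$ along some $u\in\{\pm1,\pm i\}$ with $\operatorname{Re}(\bar uv_e)\ge|v_e|/\sqrt2$. Output this result times the decoded answer if the flag is raised, and a fair coin otherwise. All measurements can be made at the end.

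The set of $t$ with $|z(t)-e^{i\theta}|\le\delta$ has measure at least $\delta/2$. There the flag is raised with probability at least $1-\xi$. Up to distance $3\delta$ the decoded answer is reliable, and beyond it the flag has probability at most $\xi$. Hence

$$\chi\,\mathrm{Sh}(e)\ge\operatorname{Re}(\bar uv_e)\big(\delta/2-O(\xi)\big),$$

which is a positive constant when $\xi$ is small compared with $\delta$.

**Part 2.** Let $x\le1/2$ and $m=\lceil1/x\rceil$, so $1\le mx\le3/2$. Replace each rotation by $m$ consecutive feature rotations, which together give $\mathcal R_{z(t)^m}$. The error bound for linear interpolation gives $|z(t)-e^{itx}|\le x^2/8$, so $|z(t)^m-e^{itmx}|\le x$.

For $t\in[\xi,1]$, the angle $\theta=tmx$ satisfies $2\theta\in[2\xi,3]$. Thus $|\cos2\theta|$ is bounded away from $1$, independently of $x$. Choose $k$ and then $x_0$ so that (5) is below $\epsilon_0$ for all these $t$ and all $x\le x_0$.

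Output the decoded answer times a $Y$ measurement of the probe of $e$. Since $\operatorname{Im}v_e=|v_e|\cos(x/2)$ and $\tau_\Diamond=|v_e|$,

$$\chi\,\mathrm{Sh}(e)\ge\tau_\Diamond\cos(x/2)\,(1-O(\xi))>(1-\eta)\tau_\Diamond$$

for small enough $\xi$ and $x_0$. ∎

## Appendix F: Proof of Proposition 11

Write $f=\sum_{\omega\in\{-1,0,1\}^n}\hat f_\omega e^{i\langle\omega,\varphi\rangle}$, and let $|\omega|$ count the nonzero entries of $\omega$. Then $\sum_\omega|\hat f_\omega|^2\le1$ and

$$h_e(t)=\sum_{\omega_e\ne0}\hat f_\omega e^{i\langle\omega,x\rangle}\,t^{|\omega|-1}.$$

Let $\rho$ be $1/\sqrt2$ or $\lambda$, according to the machine. Take the nodes $t_i=\rho i/k$ for $1\le i\le k$ and the extrapolation weights $\ell_i=\prod_{j\ne i}(1-t_j)/(t_i-t_j)$. Then

$$\sum_i|\ell_i|\le\frac{(2k/\rho)^{k-1}}{(k-1)!}=2^{O(k)}.$$

Put $c_d=\sum_i\ell_it_i^d$. For $d<k$ we have $c_d=1$. For $d\ge k$, the remainder formula for polynomial interpolation gives

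$$1-c_d=\prod_i(1-t_i)\sum_{\alpha\in\mathbb N_0^k,\ |\alpha|\le d-k}t_1^{\alpha_1}\cdots t_k^{\alpha_k}.$$

The sum over all $\alpha$ equals $\prod_i(1-t_i)^{-1}$, so $0\le1-c_d\le1$.

We estimate $\int_0^1\sum_i\ell_i\,h_e(st_i)\,ds$. All arguments $st_i$ are at most $\rho$, so steps 2–4 of Algorithm 1 supply bounded unbiased samples. With $2^{O(k)}n$ samples per feature, the total sampling variance is at most $1/k^2$. The bias for feature $e$ is

$$\sum_{\omega_e\ne0,\ |\omega|>k}\hat f_\omega e^{i\langle\omega,x\rangle}\,\frac{c_{|\omega|-1}-1}{|\omega|}.$$

By Parseval's identity, its mean square over $x$ is at most $1/k^2$. When we sum over $e$, each $\omega$ occurs $|\omega|$ times, so the total is at most $\sum_{|\omega|>k}|\hat f_\omega|^2/|\omega|\le1/k$. Adding the sampling variance proves both bounds. ∎
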